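# Learning soft interventions in equilibrium systems without a model

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft interventions on a system with feedback are usually designed within a model whose equations are known. We show that experiments can replace the model. Consider a cyclic causal model, with arbitrary nonlinearities and hidden confounding, that has a unique equilibrium under a range of affine interventions. These interventions determine, through explicit signed weights, the effect of every nonlinear soft intervention with slopes in the same range. Hard interventions do not, even when all of them are available. For smooth models we characterize the designs that suffice, count the necessary experiments exactly from the cycles of the graph, and obtain the minimax rate. Finally, we show that interventions keeping a variable at its counterfactual value can be learnt once the experiment adds a weak feedback loop.

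## 1 Introduction

A tax schedule or a pricing rule reacts to quantities that it also influences. Its effect is therefore the solution of a fixed point problem. Besserve and Schölkopf (2022) treat such rules as soft interventions in cyclic causal models and optimize them by implicit differentiation. They introduce *Lie interventions*, such as shifting or rescaling a mechanism, and *invariant interventions*, which protect a chosen variable from side effects. Their method needs the structural equations, and they leave open how to obtain these from data.

In acyclic graphs the equations are not needed. The effect of a rule based on a node's parents is an average of conditional effects of hard interventions (Pearl, 2009, Sec. 4.2), so one randomized trial evaluates all rules. With feedback this argument fails, because the inputs of the rule depend on its output.

In this paper we find what replaces it. We allow one observed equilibrium per draw of the hidden parameters, and place no restriction on their dimension or distribution.

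- **Affine Lie interventions are complete** (Theorem 1). Randomizing shifts and slopes identifies every admissible nonlinear intervention, assuming only unique solvability. For discontinuous models, the intervention must include a random shift, which may be arbitrarily small.
- **The necessary experiments can be characterized exactly** (Theorems 2 and 3). Their number and the minimax rate are determined by the families of disjoint cycles of the graph.
- **Invariant interventions can be learnt** (Theorem 4), although they are defined by comparing two equilibria that are never observed together.

Proofs are given in Appendix A.

**Related work.** Correa and Bareinboim (2020) give a calculus for soft interventions in acyclic graphs, and Forré and Mooij (2019) give one for hard interventions in the cyclic models of Bongers et al. (2021). Cyclic models can be recovered from experiments under linearity (Hyttinen et al., 2012; Rothenhäusler et al., 2015). Recent work addresses latent states (Dadgostari and Nazemi, 2026) and graph learning with unknown targets (Turkoglu et al., 2026). Saha et al. (2025) prove solvability under shift-scale interventions for contractive models. Wager and Xu (2021) and Menzel (2025) estimate local equilibrium effects from experiments. In contrast, we identify exact, non-local effects of nonlinear rules without recovering a model.

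The closest ideas come from economics. For a single scalar schedule, a nonlinear tax acts locally like its tangent (Saez, 2001; Blomquist et al., 2015), and the expected profit of an offer curve is a line integral (Wilson, 1979; Anderson and Philpott, 2002). Theorem 1 establishes such a principle for many interacting rules with many inputs, without optimizing agents or smoothness. Its weights combine those of Horvitz and Thompson (1952) with the change of variables behind the Kac–Rice formula (Azaïs and Wschebor, 2009). We know of no earlier counterpart of Theorems 2–4.

## 2 Motivation and Background

### 2.1 Policies at equilibrium

Consider a Leontief economy $x=Hx+e$ whose technical coefficients $H$ and final demand $e$ are unobserved and vary between markets. A planner who wants to regulate some sectors faces three difficulties.

***Challenge 1: no model.*** Each market is seen at one equilibrium, which carries fewer numbers than there are unknown parameters.

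***Challenge 2: selection by feedback.*** Let a price $x_k=g(y)$ respond to a demand $y=-ax_k+e$. Suppose the sensitivity $a$ is random and $e$ is independent and uniform on a long interval. Away from the boundary, conditioning on $y$ reweights the law of $a$ by $1+ag'(y)$. Two rules that pass through the same point with different slopes thus bring different markets to that point. Ordinary propensity weights miss this effect.

***Challenge 3: counterfactual goals.*** Preventing a rebound effect means keeping a variable where it would have been, in the same market, without the intervention. Preserving its distribution is not enough.

### 2.2 Cyclic causal models

Let $G$ be a directed graph on nodes $1,\dots,d$, divided into *controlled* nodes $K$ and uncontrolled nodes $U$. The unknown part of the model is
$$x_v:=f_v(\mathbf{Pa}_v,\theta)\quad(v\in U),\qquad L:=f_L(x,\theta),$$
where $x\in\mathbb R^d$ and $L$ is a real loss. The functions are Borel. The hidden parameter $\theta$ has an arbitrary law on a standard Borel space and may enter every equation.

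A controlled node $k$ reads its parents $y_k\in\mathbb R^{m_k}$. A *policy* $g=(g_k)_{k\in K}$ is the soft intervention $x_k:=g_k(y_k)$. We write $\nabla g(x)=(\nabla g_k(y_k))_k$, and $g+b$ for the policy shifted by $b\in\mathbb R^K$. A *trial* applies a policy to a fresh draw of $\theta$ and records $(x,L)$.

To act on a node with an unknown mechanism, we *split* it, as in Richardson and Robins (2013). Its natural value $z_k$ becomes an uncontrolled node, and its children read a controlled node $x_k$, originally equal to $z_k$. Then $x_k:=s_kz_k+b_k$ combines the multiplicative and shift Lie interventions.

## 3 Identifying soft interventions

### 3.1 Solvability

Fix nonempty bounded open convex sets $\Gamma_k\subset\mathbb R^{m_k}$ of slopes, and let $\Gamma=\prod_k\Gamma_k$.

**Definition 1.** A model is *well posed* if every affine policy $x_k:=s_k\cdot y_k+b_k$, with $s\in\Gamma$ and $b\in\mathbb R^K$, has exactly one equilibrium for every $\theta$. It is *regular* if, in addition, its mechanisms and loss are smooth in $x$, and the Jacobian of the equilibrium equations is invertible at these equilibria. A policy is *admissible* if each $g_k$ is $C^1$ and $\nabla g_k$ takes values in a compact subset of $\Gamma_k$.

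Acyclic models are well posed. So are models that are contractions under each of these affine policies.

**Proposition 1 (Solvability).** *In a well-posed model, every admissible policy $g$ has exactly one equilibrium $x^g(\theta)$ for every $\theta$.*

We write $L^g$ for the loss at this equilibrium.

### 3.2 Affine experiments are complete

An *affine experiment* draws an affine policy at random, with the slopes $s_k$, the shift $b$ and $\theta$ mutually independent. Each $s_k$ has finite support in $\Gamma_k$, mean $s_k^\circ$ and invertible covariance $\Sigma_k$. The shift has a positive density $q$. Put
$$\lambda_k(s_k,v)=1+(s_k-s_k^\circ)^\top\Sigma_k^{-1}(v-s_k^\circ).$$
We evaluate a target policy $g$ with an independent random shift $\varepsilon$ of density $\pi$, called the *dither*.

**Theorem 1 (Completeness).** *Let the model be well posed and $g$ admissible. For the observation $(s,b,x,L)$ of an affine experiment, define*
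$$W_g=\frac{\pi\big(x_K-g(x)\big)}{q(b)}\prod_{k\in K}\lambda_k\big(s_k,\nabla g_k(y_k)\big).\tag{1}$$
*Then $W_g$ is integrable, and for every bounded Borel function $\varphi$,*
$$\mathbb E\big[W_g\,\varphi(x,L)\big]=\mathbb E\,\varphi\big(x^{g+\varepsilon},L^{g+\varepsilon}\big).\tag{2}$$
*In a regular model, letting the support of $\pi$ shrink to $0$ identifies the law of $(x^g,L^g)$.*

The first factor in (1) is the usual propensity weight. The product corrects for Challenge 2 and can be negative. Neither factor involves the unknown mechanisms. The experimental slopes may be arbitrarily close to one another, while those of $g$ range over $\Gamma$.

Hard interventions cannot play this role.

**Proposition 2.** *There are two regular models on three nodes, with the same known mechanism at the controlled node, that have the same law of $(x,L)$ observationally and under every hard intervention on every set of nodes, but different expected losses under a linear soft intervention.*

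### 3.3 Minimal designs

In Sections 3.3 and 3.4, the graph is known, models are regular, and controlled nodes have only uncontrolled parents. The last condition holds for split nodes that read their natural values.

Let $M(s,w)$ be the weighted adjacency matrix whose row $v$ holds the weights of the edges into $v$. Edges into $K$ carry the slopes $s$, and the others carry real weights $w$. Define
$$P_w(s)=\det\big(I-M(s,w)\big),\qquad \mathcal P=\operatorname{span}_w\{P_w\}.$$
Let $\delta_s$ be the functional $p\mapsto p(s)$ on $\mathcal P$.

**Definition 2.** The *trace* of a family of vertex-disjoint directed cycles is the pair $(A,B)$, where $A$ is the set of its controlled nodes and $B$ is the set of their predecessors on the cycles. Let $N(G,K)$ be the number of distinct traces, including that of the empty family.

A *design* $\mathcal D$ is a set of smooth admissible policies, each run with a random shift of positive density. It *identifies* $g$ if any two regular models on $G$ that agree on these experiments have the same law of $(x^g,L^g)$. Put
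$$\mathcal V(x)=\operatorname{span}\{\delta_{\nabla h(x)}:h\in\mathcal D\}.$$

**Theorem 2 (Minimal designs).**

1. *Suppose $\dim\mathcal V(x)$ is constant, as it is for every affine design. Then $\mathcal D$ identifies an admissible $g$ if and only if $\delta_{\nabla g(x)}\in\mathcal V(x)$ for all $x$.*
2. *The smallest design that identifies all admissible policies has exactly $N(G,K)$ members, and they can be chosen affine.*

In particular, a single base policy with random shifts suffices exactly when no cycle meets $K$. Nonlinear experiments never reduce the number required.

### 3.4 The cost of gentle experiments

Large changes to a feedback loop may be unsafe. Call a trial *$\sigma$-gentle* if its policy $h$ is admissible and satisfies $|\nabla h-s^\circ|_\infty\le\sigma$ everywhere, for a fixed $s^\circ\in\Gamma$. Let $\nu$ be the largest order of vanishing at $s^\circ$ of a nonzero member of $\mathcal P$. For $s^\circ=0$, Lemma 3 below shows that $\nu$ is the largest number of controlled nodes covered by disjoint cycles.

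Fix a bounded dither density with compact support, and put $\operatorname{val}(g)=\mathbb E L^{g+\varepsilon}$. A model is *$R$-bounded for $g$* if $|L|\le1$ and, whenever $\pi(\varepsilon)>0$, the controlled nodes and their readings lie in $[-R,R]$ at $x^{g+\varepsilon}(\theta)$.

**Theorem 3 (Minimax rate).** *For almost every affine admissible $g$ and every large enough $R$, consider estimating $\operatorname{val}(g)$ from $n$ adaptively chosen $\sigma$-gentle trials. The minimax mean absolute error over regular $R$-bounded models on $G$ is*
$$\Theta\big(\min\{1,\ \sigma^{-\nu}n^{-1/2}\}\big),$$
*uniformly in $n$ and in small $\sigma$. The upper bound holds for every admissible $g$ and is attained without adaptation.*

## 4 Intervention design

**Policy optimization.** Let $\mathcal H$ be a finite class of admissible policies for which the model is $R$-bounded, and let $q$ be continuous. When $W_g\ne0$, the observed state is an equilibrium of $g+\varepsilon$ for some $\varepsilon$ with $\pi(\varepsilon)>0$. So $b$ lies in a fixed compact set, and $|W_g|\le\bar W$ for a constant $\bar W$.

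By Theorem 1 and Hoeffding's inequality, the minimizer of the empirical mean of $W_gL$ has excess expected loss at most
$$2\bar W\sqrt{2\log(2|\mathcal H|/\alpha)/n}$$
with probability $1-\alpha$. The bound does not depend on the size of the rest of the system or on the dimension of $\theta$. No equilibrium has to be computed.

**Learning invariant interventions.** Following Besserve and Schölkopf (2022), consider a Lie intervention on a node $i$, an auxiliary node $k$ and a protected node $j$. Let $u\in\mathbb R$ be the strength of the intervention, with $u=0$ the identity. We treat $u$ as a controlled parent of $i$, so that $K=\{u,k\}$.

Node $k$ reads $u$ and its original parents $y$. Its original mechanism $f_k(y)$ is known and admissible; for a split node it is the identity. A *compensator* is an admissible $g(u,y)$ with $g(0,\cdot)=f_k$. Write $x^g(u)$ for the equilibrium at constant strength $u$. The state $x(0)$ is the same for all compensators. We call $g$ *invariant* if, almost surely, $x^g_j(u)=x_j(0)$ for all $u\in[0,1]$.

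During the experiment only, we let $u$ read $x_j$, with slopes in $\Gamma_u=(-\gamma,\gamma)$ and mean slope $s_u^\circ=0$. Here $\gamma>0$ can be arbitrarily small. We assume that this model is well posed and that:

**(M)** For every $u$ and $\theta$, the equilibrium value of $x_j$ is strictly increasing in a shift added to $f_k$.

This is a global form of the condition that the auxiliary node affects the protected one. Lemma 1 below shows that $x_j^g(u)$ is Lipschitz in $u$. For a bounded Borel function $\psi$, we can therefore define the *drift*
$$D_\pi(g,\psi)=\mathbb E\int_0^1\psi\big(u,y^g(u)\big)\,\partial_ux_j^g(u)\,du .$$
Here node $k$ receives a dither of density $\pi$, held fixed as $u$ varies. We write $D_0$ for the drift without dither.

**Theorem 4 (Learning invariance).** *Under these assumptions:*

1. *In the affine experiment, $D_\pi(g,\psi)$ is the expectation of*
$$Z_{g,\psi}=-\frac{s_u}{\Sigma_u}\,\lambda_k\big(s_k,\nabla g(u,y)\big)\,\frac{\pi(x_k-g(u,y))}{q(b)}\,\psi(u,y)\,\mathbf 1_{[0,1]}(u).$$
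2. *Suppose the model is regular and has an invariant compensator. Then $g$ is invariant if and only if $D_0(g,\psi)=0$ for all bounded continuous $\psi$. The experiment identifies the set of invariant compensators.*
3. *Let $\mathcal H$ be any finite class of compensators, and put $\psi_{gh}=\operatorname{sign}(g-h)$. Suppose $|Z_{g,\psi_{gh}}|\le\bar W$ for $g,h\in\mathcal H$. Let $\hat g$ minimize $\max_h|\bar Z_{g,\psi_{gh}}|$, where the bar is the mean over $n$ trials. With probability $1-\alpha$, the dithered equilibria satisfy*
$$\mathbb E\big|x_j^{\hat g}(1)-x_j(0)\big|\le3\min_{h\in\mathcal H}\mathbb E\int_0^1|\partial_ux_j^h|\,du+2\bar W\sqrt{\frac{2\log(2|\mathcal H|^2/\alpha)}{n}}.$$

The left side compares two equilibria with the same $\theta$ and the same dither, although no trial observes such a pair. The selection rule adapts minimum distance estimation (Devroye and Lugosi, 2001). The added loop cannot be dispensed with in general.

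**Proposition 3.** *There are two regular models satisfying (M), each with an invariant compensator, that agree under all hard and soft interventions respecting the original graph, but have no invariant compensator in common.*

## 5 Examples

The following values follow from Lemma 3. For split nodes, $\nu$ is computed at the unintervened slopes $s_k^\circ=1$.

| Structure | $N(G,K)$ | $\nu$ |
|---|---|---|
| No cycle meets $K$ | $1$ | $0$ |
| One controlled node, with $m\ge1$ parents among its descendants | $m+1$ | $1$ |
| $r$ split nodes on a single ring | $2$ | $1$ |
| $r$ split nodes on $r$ disjoint loops | $2^r$ | $r$ |

Theorem 2 also decides which Lie subgroups suffice. For $r$ split nodes, combine all shifts with the rescalings $s_k=e^{a_kt}$, for $t$ near $0$. The space $\mathcal P$ has the basis $\prod_{k\in A}s_k$, indexed by traces. Exponentials with distinct rates are linearly independent. Hence this group identifies all policies if and only if the sums $\sum_{k\in A}a_k$ are distinct. A common rescaling suffices for a ring but fails for two disjoint loops. The choice $a_k=2^k$ always works, so a Lie group of dimension $r+1$ is always enough.

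## 6 Discussion

**Multiple equilibria and overlap.** We require unique solvability over the whole range of affine policies, which excludes systems that tip between equilibria in that range. The experimental shifts must also reach the states visited by the target policy. Only the changes of slope can be made arbitrarily small.

**Many controlled nodes.** The weights can grow exponentially with $|K|$, as ordinary propensity weights do. Theorems 2 and 3 show that feedback adds a cost that no method avoids without further assumptions.

**Existence of invariant interventions.** Theorem 4 finds an invariant compensator when there is one, but does not certify that one exists. It treats one auxiliary node, as in the original definition. We leave open the case of several cooperating auxiliary nodes.

## 7 Conclusion

For soft interventions in equilibrium systems, affine Lie interventions play the role that randomized hard interventions play in acyclic systems. They allow nonlinear policies to be evaluated and optimized, and invariant ones to be learnt, without identifying the structural equations.

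## References

- E. Anderson and A. Philpott. Optimal offer construction in electricity markets. *Math. Oper. Res.*, 2002.
- J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
- M. Besserve and B. Schölkopf. Learning soft interventions in complex equilibrium systems. *UAI*, 2022. arXiv:2112.05729.
- S. Blomquist, A. Kumar, C.-Y. Liang and W. Newey. Individual heterogeneity, nonlinear budget sets, and taxable income. Working paper, 2015.
- S. Bongers, P. Forré, J. Peters and J. Mooij. Foundations of structural causal models with cycles and latent variables. *Ann. Statist.*, 2021.
- J. Correa and E. Bareinboim. A calculus for stochastic interventions. *AAAI*, 2020.
- F. Dadgostari and N. Nazemi. Equilibrium causal games. arXiv:2607.19531, 2026.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- P. Forré and J. Mooij. Causal calculus in the presence of cycles, latent confounders and selection bias. *UAI*, 2019.
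- F. Harary. The determinant of the adjacency matrix of a graph. *SIAM Review*, 1962.
- D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.
- A. Hyttinen, F. Eberhardt and P. Hoyer. Learning linear cyclic causal models with latent variables. *JMLR*, 2012.
- A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 1999.
- K. Menzel. Fixed-population causal inference for models of equilibrium. arXiv:2501.19394, 2025.
- J. Pearl. *Causality*, 2nd edition. Cambridge University Press, 2009.
- T. Richardson and J. Robins. Single world intervention graphs. Working paper, 2013.
- D. Rothenhäusler, C. Heinze, J. Peters and N. Meinshausen. BackShift: learning causal cyclic graphs from unknown shift interventions. *NeurIPS*, 2015.
- E. Saez. Using elasticities to derive optimal income tax rates. *Rev. Econ. Stud.*, 2001.
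- S. Saha, D. Rathore and U. Garain. Cyclic counterfactuals under shift-scale interventions. arXiv:2510.25005, 2025.
- I. Sandberg and A. Willson. Some theorems on properties of DC equations of nonlinear networks. *Bell Syst. Tech. J.*, 1969.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- A. Turkoglu, M. Sethuraman and F. Fekri. SCOUT: cyclic causal discovery under soft interventions with unknown targets. arXiv:2605.16620, 2026.
- S. Wager and K. Xu. Experimenting in equilibrium. *Management Science*, 2021.
- R. Wilson. Auctions of shares. *Quart. J. Econ.*, 1979.

## Appendix A. Proof of main text results

### A.1 Proof of Proposition 1

The following lemma derives regularity from unique solvability. Comparing a nonlinearity with its secants is a classical device in circuit theory (Sandberg and Willson, 1969).

**Lemma 1.** *Let $\mathcal C$ be a set with maps $a:\mathcal C\to\mathbb R$ and $y:\mathcal C\to\mathbb R^{m_k}$, such that $a-s\cdot y$ is a bijection onto $\mathbb R$ for every $s\in\Gamma_k$. Fix $s^\circ\in\Gamma_k$ and parametrize $\mathcal C$ by $t=a-s^\circ\cdot y$. Then $y$ is Lipschitz in $t$, with constant $1/\operatorname{dist}(s^\circ,\partial\Gamma_k)$.*

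*For admissible $g_k$, the difference quotients of $T(t)=a-g_k(y)$ lie in $[1/c,c]$, where $c$ depends only on $\Gamma_k$, $s^\circ$ and $g_k$. Thus $T$ is an increasing bijection of $\mathbb R$, and almost everywhere*
$$T'=1-\big(\nabla g_k(y)-s^\circ\big)\cdot y'.\tag{3}$$

*Proof.* For $t_1\ne t_2$, put $v=(y(t_1)-y(t_2))/(t_1-t_2)$. The difference quotient of $a-s\cdot y$ is
$$\ell(s)=1-(s-s^\circ)\cdot v.$$
By injectivity, $\ell$ has no zero on the connected set $\Gamma_k$. Since $\ell(s^\circ)=1$, it is positive there. Moving from $s$ in the direction of $v$ gives
$$|v|\le\ell(s)/\operatorname{dist}(s,\partial\Gamma_k).$$
Taking $s=s^\circ$ proves the Lipschitz bound.

Let $Q\subset\Gamma_k$ be a compact convex set containing $s^\circ$ and the range of $\nabla g_k$. Put $c=1+\operatorname{diam}Q/\operatorname{dist}(Q,\partial\Gamma_k)$. The last inequality gives $\ell(s')\le c\,\ell(s)$ for $s,s'\in Q$, so $\ell(Q)\subset[1/c,c]$. The difference quotient of $T$ is $\ell(\bar s)$, where $\bar s\in Q$ is the average of $\nabla g_k$ on the segment from $y(t_2)$ to $y(t_1)$. Finally, (3) is the chain rule wherever $y$ is differentiable. ∎

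Order the controlled nodes. We show by induction on $l$ that every admissible policy that is affine outside the first $l$ nodes has a unique equilibrium. The case $l=0$ is well-posedness.

For the inductive step, let $k$ be the next node. Fix $\theta$ and the other components of the policy. Let $\mathcal C$ be the set of solutions of all equations except that of $k$, with $a=x_k$ and $y=y_k$. The induction hypothesis gives the hypothesis of Lemma 1. Equilibria are the zeros of $T$, so there is exactly one. ∎

The map $(\theta,b)\mapsto x^{g+b}(\theta)$ has a Borel graph, and is therefore Borel.

### A.2 Proof of Theorem 1

Fix $\theta$ and define a measure on states by
$$m_g(\psi)=\int_{\mathbb R^K}\psi(x^{g+b})\,db .$$
Fix a node $k$ and the shifts of the other nodes. The curve $\mathcal C$ of Section A.1, parametrized as $x(t)$, does not depend on $g_k$. The substitution $b_k=T(t)$ gives
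$$\int\psi(x^{g+b})\,db_k=\int\psi(x(t))\Big[1-\big(\nabla g_k(y_k(t))-s_k^\circ\big)\cdot y_k'(t)\Big]dt.\tag{4}$$
The bracket lies in $[1/c,c]$. Changing one node at a time, we see that the measures of any two admissible policies are bounded by constant multiples of each other, uniformly in $\theta$.

By construction, $\mathbb E\lambda_k(s_k,v)=1$ and $\mathbb E[\lambda_k(s_k,v)s_k]=v$ for every $v$. So $\mathbb E[\lambda_k(s_k,v)\ell(s_k)]=\ell(v)$ for every affine function $\ell$. Apply this to the bracket in (4), and integrate over the other shifts. For $\psi\in L^1(m_g)$ we obtain
$$m_g(\psi)=\mathbb E_{s_k}\,m_{g[s_k]}\big(\lambda_k(s_k,\nabla g_k)\,\psi\big),\tag{5}$$
where $g[s_k]$ is $g$ with $g_k$ replaced by $y_k\mapsto s_k\cdot y_k$. All terms are integrable, because $\lambda_k$ is bounded and the measures are comparable.

Applying (5) to each controlled node in turn yields
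$$m_g(\psi)=\mathbb E_s\,m_s\Big(\psi\prod_k\lambda_k(s_k,\nabla g_k)\Big),$$
where $m_s$ is the measure of the linear policy with slopes $s$. Take
$$\psi(x)=\pi(x_K-g(x))\,\varphi\big(x,f_L(x,\theta)\big).$$
The left side is $\int\pi(b)\varphi(x^{g+b},L^{g+b})\,db$. The right side is $\mathbb E[W_g\varphi\mid\theta]$. Comparability bounds $\mathbb E[|W_g|\mid\theta]$ uniformly in $\theta$, so averaging over $\theta$ proves (2).

In a regular model, $b\mapsto x^{g+b}$ is continuous by Lemma 2 below. Dominated convergence, for bounded continuous $\varphi$, proves the last claim. ∎

### A.3 Three lemmas on regular models

**Lemma 2.** *Consider a regular model on any graph and fix $\theta$. Let $x(t)$, $t\in\mathbb R^K$, be the equilibrium with slopes $s^\circ$ and shift $t$. Let $w(t)$ collect the partial derivatives of the uncontrolled mechanisms at $x(t)$. For admissible $g$, the map $b\mapsto x^{g+b}$ is $C^1$, and*
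$$m_g(\psi)=\int\psi(x(t))\,\frac{P_{w(t)}\big(\nabla g(x(t))\big)}{P_{w(t)}(s^\circ)}\,dt.\tag{6}$$

*Proof.* The map $t\mapsto x(t)$ is a bijection onto the solutions of the uncontrolled equations. It is smooth by the implicit function theorem. By Proposition 1, $T_g(t)=x_K(t)-g(x(t))$ is a bijection of $\mathbb R^K$. Its derivative is the $K\times K$ block of
$$\big(I-M(\nabla g,w)\big)\big(I-M(s^\circ,w)\big)^{-1}.$$
The rows of this product indexed by $U$ are those of the identity. Hence $\det DT_g=P_w(\nabla g)/P_w(s^\circ)$.

For every $s\in\Gamma$, the point $x(t)$ is an equilibrium of some affine policy with slopes $s$. By regularity, $P_{w(t)}$ has no zero on the connected set $\Gamma$, so the ratio is positive. Thus $T_g$ is a $C^1$ diffeomorphism. Substituting $b=T_g(t)$ gives (6). ∎

In the next two lemmas, controlled nodes have only uncontrolled parents, so we can regard $s$ as a $K\times U$ matrix.

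**Lemma 3.** *The minors $\det s_{A,B}$, indexed by traces $(A,B)$, form a basis of $\mathcal P$. Moreover, $\mathcal P$ has a basis $P_{w_1},\dots,P_{w_N}$ whose members are at least $1/2$ on $\Gamma$.*

*Proof.* Laplace expansion along the rows in $K$ gives
$$P_w(s)=\sum_{A\subset K,\ B\subset U,\ |A|=|B|}\det s_{A,B}\;Q_{A,B}(w)$$
for polynomials $Q_{A,B}$. The determinant is also a signed sum of distinct monomials, one for each family of disjoint cycles (Harary, 1962). A monomial of $\det s_{A,B}$ determines $(A,B)$. So the term indexed by $(A,B)$ collects the families with that trace, and it is nonzero exactly when $(A,B)$ is a trace.

For a trace, a monomial of $Q_{A,B}$ also determines $(A,B)$. Indeed, on its edges, in-degree minus out-degree is $-1$ on $A$, $+1$ on $B$ and $0$ elsewhere. Hence the minors indexed by traces are linearly independent, and so are their coefficients $Q_{A,B}$. This proves the first claim.

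A linear functional that vanishes on $P_w$ for all $w$ near $0$ vanishes on all $P_w$, since the dependence on $w$ is polynomial. So arbitrarily small weights span $\mathcal P$. The second claim follows because $P_0=1$ and $\Gamma$ is bounded. ∎

**Lemma 4.** *Let $w$ be random with finite support, with $P_w>0$ on $\Gamma$. Let $c(x,w)$ be smooth and compactly supported in $x$, with $|c|\le1/2$. There are regular models $\mathcal M_\tau$, $\tau\in[0,1]$, with the following properties under every admissible policy $h$.*

- *The law of $x$ does not depend on $\tau$, and $x_U$ has positive density wherever $c(x,\cdot)\not\equiv0$.*
- *Given $x$, the loss has density $(1+\tau\kappa_h(x)z)/2$ for $z\in[-1,1]$, and hence mean $\tau\kappa_h(x)/3$, where*
$$\kappa_h(x)=\frac{\mathbb E_w\big[c(x,w)P_w(\nabla h(x))\big]}{\mathbb E_w\,P_w(\nabla h(x))}.\tag{7}$$

*Proof.* Use the linear mechanisms $x_v:=\sum_{v'}w_{vv'}x_{v'}+e_v$ for $v\in U$. Let $e$ be independent of $w$ and uniform on a cube $\Omega$. Choose $\Omega$ large enough to contain $x_U-wx$ for every possible $w$ and every $x$ in the union of the supports of the functions $c(\cdot,w')$.

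With $\zeta$ independent and uniform on $(-1,1)$, and $a=\tau c(x,w)$, set
$$L:=\frac{2\zeta+a}{1+\sqrt{1+2a\zeta+a^2}}.$$
This is smooth in $x$. It is the solution in $(-1,1)$ of $L+a(L^2-1)/2=\zeta$, so given $(x,w)$ it has density $(1+az)/2$. The model, with $\theta=(w,e,\zeta)$, is regular because $P_w>0$ on $\Gamma$.

Under $h$ and for fixed $w$, the map $x_U\mapsto e$ is a bijection by Proposition 1. By the Schur complement formula, its Jacobian determinant is $P_w(\nabla h(x))$. Wherever $c(x,\cdot)\not\equiv0$, the density of $x_U$ given $w$ is therefore $P_w(\nabla h(x))/|\Omega|$. Bayes' rule gives (7) at these points. Elsewhere $L$ is uniform and $\kappa_h=0$. ∎

### A.4 Proof of Proposition 2

Take nodes $k,1,2$, with $\Gamma=(-\tfrac12,\tfrac12)^2$ and original mechanism $x_k:=(x_1+x_2)/4$. Let $w_{1k},w_{2k},w_{12},w_{21}$ be independent and uniform on $\{\pm1/4\}$. Then
$$P_w(s)=1-s_1w_{1k}-s_2w_{2k}-w_{12}w_{21}-s_2w_{21}w_{1k}-s_1w_{12}w_{2k},$$
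which is positive on $\Gamma$. Apply Lemma 4 with
$$c(x,w)=\beta(x)(w_{21}w_{1k}-w_{12}w_{2k}),$$
where $\beta$ is a smooth bump with $0\le\beta\le1$ and $\beta(0)=1$. Distinct square-free monomials in $w$ are orthogonal, so
$$\mathbb E_w[c\,P_w(s)]=\beta(x)(s_1-s_2)/256 .$$
Hence $\mathcal M_0$ and $\mathcal M_1$ agree observationally. Their expected losses differ under every linear policy with $s_1\ne s_2$.

Under a hard intervention on a nonempty set of nodes, the computation in Lemma 4 applies to the remaining uncontrolled variables. The Jacobian is now one of $1$, $1-w_{1k}/4$, $1-w_{2k}/4$ and $1-w_{12}w_{21}$. Each is orthogonal to $c(x,\cdot)$. So in both models $x$ has the same law, and $L$ is uniform given $x$. ∎

### A.5 Proof of Theorem 2

*Sufficiency.* Define $\mu_g(\varphi)=\int\mathbb E\,\varphi(x^{g+b},L^{g+b})\,db$. This measure is finite on sets where $x$ is bounded, since $b=x_K-g(x)$. For $h\in\mathcal D$, it is identified by $\mu_h(\varphi)=\mathbb E[\varphi(x,L)/q(b)]$.

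Fix $x_0$, and choose $h_1,\dots,h_\rho\in\mathcal D$ whose functionals form a basis of $\mathcal V(x_0)$. They remain independent near $x_0$. Since the dimension is constant, they remain a basis. So near $x_0$,
$$\delta_{\nabla g(x)}=\sum_la_l(x)\,\delta_{\nabla h_l(x)}$$
with continuous coefficients that do not depend on the model.

By (6), $\mu_g(\varphi)=\sum_l\mu_{h_l}(a_l\varphi)$ for bounded $\varphi$ supported near $x_0$. Countably many such neighborhoods cover $\mathbb R^d$, so $\mu_g$ is identified. Multiplying it by $\pi(x_K-g(x))$ gives the dithered law. Shrinking the dither gives the law of $(x^g,L^g)$.

*Necessity.* Suppose $\delta_{\nabla g(x_0)}\notin\mathcal V(x_0)$, and that $\dim\mathcal V$ is constant near $x_0$. These conditions involve only the uncontrolled coordinates, so we may take $(x_0)_K=g(x_0)$.

Choose $p\in\mathcal P$ annihilated by $\mathcal V(x_0)$, with $p(\nabla g(x_0))>0$. For any fixed inner product on $\mathcal P$, let $p_x$ be the orthogonal projection of $p$ onto the annihilator of $\mathcal V(x)$. Near $x_0$ it is smooth in $x$ and satisfies $p_x(\nabla g(x))>0$. Let $\beta\ge0$ be a smooth bump supported there, with $\beta(x_0)>0$.

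Take $w$ uniform on the weights $w_1,\dots,w_N$ of Lemma 3. Expanding in that basis defines a smooth $c$ with
$$\mathbb E_w[c(x,w)P_w]=\beta(x)\,p_x.\tag{8}$$
After scaling $\beta$ down, we have $|c|\le1/2$.

By Lemma 4, $\kappa_{h+b}=0$ for every $h\in\mathcal D$ and every shift $b$. So $\mathcal M_0$ and $\mathcal M_1$ agree on the design. Under $g$, the function $\kappa_g$ is nonnegative, and positive with positive probability. The expected losses therefore differ.

*The count.* By Lemma 3, $\dim\mathcal P=N(G,K)=:N$. Since $\Gamma$ is open, the functionals $\delta_s$, $s\in\Gamma$, span the dual of $\mathcal P$. Choosing $N$ of them that form a basis gives an affine design that identifies every admissible policy.

For a design with fewer members, choose $x_0$ where $\dim\mathcal V$ is largest. The dimension is constant near $x_0$ and less than $N$. So $\delta_s\notin\mathcal V(x_0)$ for some $s\in\Gamma$. By the necessity argument, the linear policy with slopes $s$ is not identified. ∎

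### A.6 Proof of Theorem 3

Constants below do not depend on $n$ or $\sigma$.

*Upper bound.* Let $m=\sum_km_k$. Draw $s$ uniformly from $s^\circ+\sigma\{\pm1\}^m$, which lies in $\Gamma$ for small $\sigma\le1$, and let $q$ be Gaussian. Each $p\in\mathcal P$ is affine in every coordinate, so
$$p(s)=\sum_{J\subset\{1,\dots,m\}}p_J\prod_{l\in J}(s_l-s_l^\circ).$$
By the definition of $\nu$, the coefficients with $|J|\le\nu$ determine $p$. Orthogonality and the equivalence of norms on $\mathcal P$ give
$$\mathbb E\,p(s)^2=\sum_J\sigma^{2|J|}p_J^2\ \ge\ \sigma^{2\nu}\sum_{|J|\le\nu}p_J^2\ \ge\ c\,\sigma^{2\nu}\sup_\Gamma p^2 .$$

By the Riesz representation theorem, for each $v\in\Gamma$ there is $\Lambda(\cdot,v)\in\mathcal P$, polynomial in $v$, such that
$$\mathbb E[\Lambda(s,v)p(s)]=p(v)\ \text{ for all }p\in\mathcal P,\qquad \mathbb E\Lambda(s,v)^2\le\sigma^{-2\nu}/c.$$
Since $s$ is uniform on $2^m$ points, $|\Lambda|\le C\sigma^{-\nu}$ on these points.

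Replace the product in (1) by $\Lambda(s,\nabla g(x))$. By (6), the identity (2) still holds. As in Section 4, $R$-boundedness bounds the new weight by $C'\sigma^{-\nu}$. The weighted sample mean of $L$ therefore has error at most $C'\sigma^{-\nu}n^{-1/2}$. The estimate $0$ has error at most $1$.

*Lower bound.* Fix a nonzero $p\in\mathcal P$ that vanishes to order $\nu$ at $s^\circ$. For almost every affine $g$ we have $p(\nabla g)\ne0$, and after a change of sign $p(\nabla g)>0$. Choose $x_0$ such that $(x_0)_K-g(x_0)$ lies in the support of the law of the dither. Apply Lemma 4 and (8), with $p_x=p$.

The models $\mathcal M_\tau$ are $R$-bounded for large $R$, since $g$ is affine and $e$ and $\varepsilon$ are bounded. In $\mathcal M_\tau$ we have $\operatorname{val}(g)=c_0\tau$, with $c_0>0$.

For a $\sigma$-gentle $h$, formula (7) gives $|\kappa_h|\le C\sigma^\nu$. For one trial, the Kullback–Leibler divergence of $\mathcal M_\tau$ from $\mathcal M_0$ is at most the $\chi^2$ divergence, which equals $\tau^2\,\mathbb E\kappa_h^2/3$. By the chain rule, the divergence for $n$ adaptive trials is at most $C^2n\tau^2\sigma^{2\nu}/3$.

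Take $\tau=\min\{1,\ C^{-1}\sigma^{-\nu}n^{-1/2}\}$. By Pinsker's inequality, the two laws of the data are within $1/2$ in total variation. The errors of any estimator in $\mathcal M_0$ and $\mathcal M_\tau$ then sum to at least $c_0\tau/2$. This is Le Cam's two-point argument (Tsybakov, 2009, Ch. 2). ∎

### A.7 Proof of Theorem 4

*Part 1.* Fix $\theta$ and the policy $g+\varepsilon$ at node $k$. Apply Lemma 1 at node $u$, with $s^\circ=0$. The parameter $t$ is then $u$ itself, and $x_j^g(u)$ is $1/\gamma$-Lipschitz. Let $x(s_u,b_u)$ be the equilibrium under $u:=s_ux_j+b_u$. Formula (4) reads
$$\int\phi\big(x(s_u,b_u)\big)\,db_u=\int\phi(x^g(u))\big[1-s_u\,\partial_ux_j^g(u)\big]du .$$
Multiplying by $-s_u/\Sigma_u$ and averaging over $s_u$ leaves $\int\phi(x^g(u))\,\partial_ux_j^g\,du$ on the right.

Take $\phi=\psi(u,y)\mathbf 1_{[0,1]}(u)\,\pi(x_k-g(u,y))$ and integrate over $\varepsilon$. On the left, use (5) to replace $g$ by the random linear policy at node $k$. Averaging over $\theta$ gives $\mathbb EZ_{g,\psi}=D_\pi(g,\psi)$.

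*A comparison identity.* Let $g$ and $h$ be compensators, and fix $u$, $\theta$ and a common dither $\varepsilon$, possibly zero. Both equilibria lie on the curve of solutions of all equations except that of $k$. By Lemma 1 and (M), the three functions $x_k-g(u,y)$, $x_k-h(u,y)$ and $x_j$ are strictly increasing along this curve.

The function $x_k-h(u,y)$ equals $\varepsilon$ at $x^h$ and $\varepsilon+(g-h)(u,y^g)$ at $x^g$. The same holds with $g$ and $h$ exchanged. Therefore
$$\operatorname{sign}\big(x_j^g-x_j^h\big)=\psi_{gh}(u,y^g)=\psi_{gh}(u,y^h).$$
In other words, the sign of the counterfactual difference can be read from either equilibrium alone.

The difference $\Delta(u)=x_j^g(u)-x_j^h(u)$ is Lipschitz and vanishes at $0$. Hence $|\Delta(t)|=\int_0^t\operatorname{sign}(\Delta)\,\Delta'\,du$. Taking expectations, for $t\in[0,1]$ and $\psi=\psi_{gh}\mathbf 1_{\{u\le t\}}$,
$$\mathbb E\big|x_j^g(t)-x_j^h(t)\big|=D(g,\psi)-D(h,\psi),\tag{9}$$
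where $D$ is $D_\pi$ or $D_0$.

*Part 2.* If $g$ is invariant, its drift clearly vanishes. Conversely, $D_0(g,\cdot)$ is a finite signed measure. If it vanishes on bounded continuous functions, it is zero. Applying (9) with an invariant $h$ gives $x_j^g(t)=x_j(0)$ almost surely for each $t$. By continuity, this holds for all $t\in[0,1]$ at once.

By Lemma 2, the equilibrium is $C^1$ in $(u,\varepsilon)$, and we have $|\partial_ux_j^g|\le1/\gamma$. For bounded continuous $\psi$, dominated convergence gives $D_\pi(g,\psi)\to D_0(g,\psi)$ as the dither shrinks. By Part 1, $D_0$ is therefore identified.

*Part 3.* Let $\eta=\bar W\sqrt{2\log(2|\mathcal H|^2/\alpha)/n}$. By Hoeffding's inequality, all $|\mathcal H|^2$ sample means are within $\eta$ of their expectations with probability $1-\alpha$. Let $h$ attain the minimum in the statement, and call that minimum $V$. Then $|D_\pi(h,\psi)|\le V$ whenever $|\psi|\le1$.

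The empirical criterion of $h$ is thus at most $V+\eta$, and so is that of $\hat g$. It follows that $D_\pi(\hat g,\psi_{\hat gh})\le V+2\eta$. By (9),
$$\mathbb E\big|x_j^{\hat g}(1)-x_j^h(1)\big|\le2V+2\eta.$$
Adding $\mathbb E|x_j^h(1)-x_j(0)|\le V$ completes the proof. ∎

### A.8 Proof of Proposition 3

We use the rotation ambiguity familiar from nonlinear independent component analysis (Hyvärinen and Pajunen, 1999). Let $\theta$ be uniform on the unit disc, and let the Lie intervention shift a root node, $x_i:=u$. In the model $\mathcal M^\pm$, the vector $y\in\mathbb R^2$ is $\theta$ rotated by the angle $\pm x_i$. The auxiliary and protected nodes coincide, and $f_k(y)=y_1$. Condition (M) is immediate.

The rule
$$g^\pm(u,y)=y_1\cos u\pm y_2\sin u$$
returns $\theta_1$ in $\mathcal M^\pm$, so it is invariant there. Multiply $g^\pm-y_1$ by a smooth compactly supported function of $y$ that equals $1$ on the disc. The resulting rules are admissible when $\Gamma_k$ is a large ball. For small $\gamma$, the added loop is a contraction in $u$ under every affine policy, so both models are regular.

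Under an intervention that respects the original acyclic graph, $x_i$ is independent of $\theta$. Given $x_i$, the natural value of $y$ is uniform on the disc in both models. So the two models agree on all such interventions.

For any compensator $g$ and any fixed $u$, the triangle inequality shows that its errors $\mathbb E|x_j^g(u)-x_j(0)|$ in the two models sum to at least
$$\mathbb E\big|g^+(u,y)-g^-(u,y)\big|=2|\sin u|\;\mathbb E|\theta_2|.$$
This is positive for $u\in(0,1]$, so $g$ is not invariant in both. ∎
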